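# Asymptotically Optimal Bandit Policies under a Sample-Path Constraint on Fluctuating Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-armed bandit problem in which the average sampling cost may at no time exceed a given rate. Burnetas, Kanavetas and Katehakis found the optimal logarithmic regret when each population has a fixed known cost. Here the costs are still known before sampling, but they vary from period to period according to a continuous distribution. We determine the optimal regret with its exact constant.

If the horizon is unknown, uniformly fast policies cease to exist. The optimal regret is $\kappa n^{1/3}$, where $\kappa$ is explicit and involves the first zero of the Airy function. The lower bound applies to policies that know all distributions, and it is attained by a policy that knows none.

If the horizon and the cost distribution are known, the optimal regret is $M\log n$. The constant $M$ is the sum of the Lai–Robbins term, an estimation term, and a pacing term attained by steering the unspent budget like a Brownian excursion. The results hold at almost every instance and require no smoothness of the cost density.

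## 1. Introduction

Suppose that one of $k$ independent populations is sampled in each period. The successive outcomes $X^i_1,X^i_2,\ldots$ of population $i$ are independent $N(\theta_i,\sigma_i^2)$ variables, where $\sigma_i>0$ is known and $\theta\in\mathbb R^k$ is not.

Before choosing the population $A_t$, the controller sees an *offer* $Z_t=(c^i_t,v^i_t)_{i\le k}$. Here $c_t^i\in[0,1]$ is the current cost of sampling $i$, and $v_t^i\in[-1,1]$ is a known amount, possibly zero, that is added to the outcome. The offers are i.i.d. with law $F$ and independent of the outcomes. Let $T_i(n)$ be the number of samples from $i$ in the first $n$ periods. A policy is *feasible* if its unspent budget satisfies, almost surely,
$$B_t=tc^0-\sum_{l\le t}c_l^{A_l}\ge0\quad\text{for all }t. \tag{1}$$
We assume that $\min_ic^i\le c_*$ almost surely, where $c_*<c^0<1$, and put $\delta=c^0-c_*$. The goal is to maximize the expected total reward.

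When $F$ is a point mass, this is the model of Burnetas, Kanavetas and Katehakis (2015), cited below as BKK. In that model (1) can be met by ordering the samples in blocks, and the regret is a Lai–Robbins sum with reduced costs in place of gaps. In applications such as procurement and auctions, however, prices move. We treat laws $F$ with the following property.

**(D)** For all $i\ne j$, one of $c^i-c^j$ and $v^i-v^j$ has a conditional density given the other.

An arbitrarily small independent uniform perturbation of fixed costs satisfies (D).

Let $z(\theta,c)$ be the best mean reward per period at mean cost at most $c$. At $(\theta,c^0)$, let $\lambda=\partial_cz$, $a=-\partial^2_cz$ and $H=\nabla_\theta^2z$. Let $s^2$ be the variance of the cost paid under the optimal rule, $x_i$ the frequency of population $i$, and $\phi_i$ its smallest reduced cost. Let $-\omega=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

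Without knowledge of the horizon, the optimal regret is $\kappa n^{1/3}$ (Theorems 1 and 3), where
$$\kappa=\omega\left(\tfrac32\,a\lambda^2s^4\right)^{1/3}. \tag{2}$$
When $n$ and $F$ are known, it is $M(\theta)\log n$ (Theorems 2 and 4), where
$$M(\theta)=\sum_{j:\,x_j=0}\frac{2\sigma_j^2}{\phi_j}+\sum_{i:\,x_i>0}\frac{\sigma_i^2H_{ii}}{2x_i}+\frac32\,as^2 . \tag{3}$$
With fixed costs $H=0$ and $a=0$, and (3) is the constant of BKK.

Exact regret constants go back to Lai and Robbins (1985) and Burnetas and Katehakis (1996). Burnetas et al. (2018) extended BKK to several constraints. For bandits with knapsacks (Badanidiyuru et al., 2018), logarithmic bounds are given by Flajolet and Jaillet (2015), Wu et al. (2015) and Li et al. (2021). Kumar and Kleinberg (2022) and Elumar et al. (2025) obtain $O(\log n)$ regret under (1) with costs seen after sampling, the latter without knowing $n$. These logarithmic bounds all concern finite linear programs, whose value is piecewise linear in the budget.

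Continuous offers have been studied mainly without bandit feedback. With a budget given in advance, the regret is of order $\log n$ (Lueker, 1998; Bray, 2025). Under a constraint like (1), Ao et al. (2024) prove an $O(\sqrt n)$ bound for general laws. Chen et al. (2026) allow several resources and an unknown nondegenerate continuous law. They prove an $O(\log^2n)$ bound against the hindsight optimum when $n$ is known, with no growing lower bound. To our knowledge, neither the $n^{1/3}$ law nor an exact constant was known under (1) with continuous offers.

Several ideas used here come from elsewhere. A buffer of size $b$ is known to cost about $b^{-2}$ per period in stationary queues (Berry and Gallager, 2002; Neely, 2007), and Kim and Randhawa (2018) derive a cube-root loss in queue pricing from a drift control problem. The diffusion in Section 4 is that of Ferrari and Spohn (2005). Logarithmic estimation losses with covariates appear in Goldenshluger and Zeevi (2013), and efficiency bounds valid almost everywhere in Le Cam (1953). Our tests follow the guess-and-verify pattern of Jin et al. (2021) and explore when it is cheap, as in Wu et al. (2018). For lower bounds through Bellman inequalities see also Zhang (2026).

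## 2. Model Description and Preliminaries

A *rule* $\xi$ maps offers to distributions on the populations. It has a frequency vector $x(\xi)$, a mean cost $c(\xi)$, a cost variance $s^2(\xi)$, and a mean reward $V_\theta(\xi)=\theta\cdot x(\xi)+E\sum_i\xi_i(Z)v^i$. The complete information program LP$(\theta,c)$ and its dual are, for $c>c_*$,
$$z(\theta,c)=\max_{c(\xi)\le c}V_\theta(\xi)=\min_{\lambda\ge0}\{\lambda c+Eg_{\theta,\lambda}(Z)\},\qquad g_{\theta,\lambda}(Z)=\max_i(\theta_i+v^i-\lambda c^i).$$
We call a minimizing $\lambda$ a *multiplier*. A rule that attains $g_{\theta,\lambda}$ is *greedy* for $(\theta,\lambda)$. The function $z$ is convex in $\theta$ and concave in $c$. Optimal frequency vectors are subgradients in $\theta$, and multipliers are supergradients in $c$.

Let $\lambda$ be a multiplier of LP$(\theta,c^0)$. Define the reduced costs
$$\phi_i(Z)=g_{\theta,\lambda}(Z)-(\theta_i+v^i-\lambda c^i),\qquad \phi_i=\operatorname{ess\,inf}\phi_i(Z),$$
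and the loss of a rule,
$$\ell(\xi)=E\sum_i\xi_i(Z)\phi_i(Z)=z(\theta,c^0)-V_\theta(\xi)-\lambda(c^0-c(\xi)).$$
Given its history, a policy uses some rule $\xi_t$ in period $t$, and $B_t$ then has drift $u_t=c^0-c(\xi_t)$. The *regret* is $nz(\theta,c^0)$ minus the expected total reward. Hence
$$R_\pi(\theta,n)=\sum_{t\le n}E\ell(\xi_t)+\lambda EB_n . \tag{4}$$
Moreover $\ell(\xi_t)\ge\psi(u_t)$, where $\psi(u)=z(\theta,c^0)-\lambda u-z(\theta,c^0-u)$ is convex and nonnegative.

**Definition 1.** The point $(\theta,c^0)$ is *regular* if the following hold.

(R1) The pair formed by the frequencies of an optimal rule and a multiplier of LP$(\theta',c')$ is differentiable in $(\theta',c')$ at $(\theta,c^0)$, uniformly over the choice of rule and multiplier. We write $(x,\lambda)$ for its value, $H=\partial x/\partial\theta$ and $a=-\partial\lambda/\partial c$.

(R2) The optimal rule $\xi^*$ is unique, and $\phi_j>0$ for every $j$ outside $J=\{i:x_i>0\}$.

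Put $s^2=s^2(\xi^*)$. A regular point is *binding* if $\lambda,a,s>0$. It is *slack* if $c(\xi^*)<c^0$, in which case $\lambda=a=0$.

All lemmas are proved in the Appendix. The letter $C$ denotes constants that do not depend on $n$ or $t$.

**Lemma 1.** At a regular point the following hold.

(i) As $(h,u)\to0$, we have $\psi(u)=\frac12au^2+o(u^2)$ and, with $c=c^0-u$,
$$z(\theta,c)-2z(\theta+h,c)+z(\theta+2h,c)=h^\top Hh+o(|h|^2+u^2).$$
Every optimal rule $\xi$ of LP$(\theta+h,c)$ satisfies $s^2(\xi)\to s^2$ and
$$\ell(\xi)=\tfrac12au^2+\tfrac12h^\top Hh+o(|h|^2+u^2).$$
If $\lambda>0$, then also $c(\xi)=c$.

(ii) Let $\eta>0$, let $h$ be supported on $J$, and let $(h,u)$ be small enough. The optimal rules of LP$(\theta+h,c^0-u)$ sample only from $J$. Neither they nor the value change if the $\theta_j$, $j\notin J$, are replaced by any numbers not exceeding $\theta_j+\phi_j-\eta$.

(iii) $z(\theta+de_j,c^0)>z(\theta,c^0)$ for $d>\phi_j$. This needs only (R1).

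(iv) If the point is binding or slack, then for each $\varepsilon>0$ there is $C_\varepsilon$ such that every rule satisfies
$$|x(\xi)-x|+|c(\xi)-c(\xi^*)|+|s^2(\xi)-s^2|\le\varepsilon+C_\varepsilon\ell(\xi).$$

(v) If $0<a'<a$, there is $w_0>0$ such that, for all attainable drifts $u$ and all $|w|\le w_0$,
$$\psi(u)\ge a'(wu-w^2/2),\qquad\psi(u)\ge u^2/C. \tag{5}$$
The same is true of any convex function that agrees with $\psi$ near $0$.

**Lemma 2.** Under (D), Lebesgue almost every $(\theta,c^0)$ is regular and either binding or slack.

By Fubini's theorem, almost every $c^0$ is such that this conclusion holds for almost every $\theta$. We call such a $c^0$ *generic*.

**Definition 2.** A policy may in general depend on the horizon $n$. It is *horizon-free* if it does not. It is *fast at* $\theta$ if $R_\pi(\theta,n)=o(n^\alpha)$ for all $\alpha>0$. A feasible policy is *uniformly fast* (f-UF) if it is fast at almost every $\theta$.

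## 3. Lower Bounds for the Regret

Let $q(y)=\mathrm{Ai}'(y-\omega)/\mathrm{Ai}(y-\omega)$ for $y>0$. The Airy equation gives
$$q'+q^2=y-\omega. \tag{6}$$
As $y\to0$, $q(y)\sim1/y$. As $y\to\infty$, $q(y)\sim-\sqrt y$ and $q'(y)\sim-1/(2\sqrt y)$. At a binding point put
$$\gamma=\left(\frac{3as^4}{2\lambda}\right)^{1/3},\qquad\Gamma_t=\gamma t^{1/3},\qquad\text{so that }\kappa=\omega\lambda\gamma .$$

The next lemma bounds the loss incurred in keeping the unspent budget small.

**Lemma 3.** Let the point be binding and $\eta>0$. There are a constant $\Gamma_*$ and a Lipschitz function $f$ with $f(0)=0$ such that, for every feasible policy, every $t$ and every $\Gamma\ge\Gamma_*$,
$$(1+\eta)E\ell(\xi_t)\ge\frac{as^4}{2\Gamma^2}\Big(\omega-\eta-\frac{EB_{t-1}}\Gamma\Big)+E\big[f(B_t/\Gamma)-f(B_{t-1}/\Gamma)\big].$$

**Theorem 1.** At a binding point every feasible horizon-free policy, even one that knows $\theta$ and $F$, satisfies
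$$\limsup_{n\to\infty}R_\pi(\theta,n)/n^{1/3}\ge\kappa .$$

**Proof.** By (4) we may assume that $\beta=\limsup EB_n/n^{1/3}$ is finite. Apply Lemma 3 with $\Gamma=\Gamma_t$ for all large $t\le n$, and sum. We have $E|f(B_t/\Gamma_t)|=O(1)$ and $E|f(B_t/\Gamma_t)-f(B_t/\Gamma_{t+1})|=O(1/t)$, so the terms in $f$ add up to $O(\log n)$. Letting $\eta\to0$ gives
$$\liminf_n n^{-1/3}\sum_{t\le n}E\ell(\xi_t)\ge\frac{3as^4}{2\gamma^2}\Big(\omega-\frac\beta\gamma\Big)=\kappa-\lambda\beta .$$
The claim follows from (4). $\square$

**Remark 1.** Take $\Gamma=m^{1/3}$ with $m$ large, and sum Lemma 3 over $n-m<t\le n$. Since $\lambda EB_t\le R_\pi(\theta,t)$, we get $\max_{n-m\le t\le n}R_\pi(\theta,t)\ge m^{1/3}/C$, even if the policy knows $n$ and $m$. A logarithmic guarantee therefore requires the horizon to be known to within $O(\log^3n)$ periods.

We now turn to a known horizon. Choose $\bar h$ with $\bar h_i=0$ on $J$ and $0\le\bar h_j<\phi_j$ off $J$, and put $\theta^+=\theta+\bar h$. Let $u(\xi)=c^0-c(\xi)$ at a binding point and $u(\xi)=\min\{c^0-c(\xi),0\}$ at a slack point. By Lemma 1(ii),
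$$\ell(\xi)=\bar h\cdot x(\xi)+\psi^+(u(\xi))+D_\theta(\xi), \tag{7}$$
where
$$\psi^+(u)=z(\theta^+,c^0)-\lambda u-z(\theta^+,c^0-u),\qquad D_\theta(\xi)=z(\theta^+,c^0-u(\xi))-V_{\theta^+}(\xi).$$
The function $\psi^+$ is convex and agrees with $\psi$ near $0$. All three terms in (7) are thus nonnegative, and we bound them separately for a feasible policy.

**Lemma 4.** Let the point be regular, $j\notin J$ and $d>\phi_j$. If $\pi$ is fast at $\theta$ and at $\theta+de_j$, then $\liminf E_\theta T_j(n)/\log n\ge2\sigma_j^2/d^2$.

**Lemma 5.** Let the point be binding. Along any sequence of horizons on which $R_\pi(\theta,n)=O(\log n)$,
$$\liminf\frac1{\log n}\sum_{t\le n}E\psi^+(u_t)\ge\frac32as^2 .$$

**Lemma 6.** Let $\Theta$ be a bounded set of positive measure whose points are all binding or all slack, with a common $J$ and a common admissible $\bar h$. Suppose that, for each $\theta\in\Theta$, $R_\pi(\theta,n)=O(\log n)$ and $x_i(\theta)<\bar x_i$ for $i\in J$. Then
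$$\liminf_n\frac1{\log n}\int_\Theta\sum_{t\le n}E_\theta D_\theta(\xi_t)\,d\theta\ge\int_\Theta\sum_{i\in J}\frac{\sigma_i^2H_{ii}(\theta)}{2\bar x_i}\,d\theta .$$

**Theorem 2.** Assume (D) and let $c^0$ be generic. Every f-UF policy satisfies
$$\limsup_{n\to\infty}R_\pi(\theta,n)/\log n\ge M(\theta)\quad\text{for almost every }\theta .$$

**Proof.** For almost every $\theta$, the policy is fast at $\theta$ and at $\theta+de_j$ for all $j$ and almost all $d$. For such $\theta$ we may let $d\downarrow\phi_j$ in Lemma 4.

Suppose that the claim fails on a set of positive measure. At almost every point of this set there are rational $\bar h$ and $\bar x$ as above such that $\limsup R_\pi/\log n$ is less than
$$\bar M(\theta)=\sum_{j\notin J}\frac{2\sigma_j^2\bar h_j}{\phi_j^2}+\sum_{i\in J}\frac{\sigma_i^2H_{ii}}{2\bar x_i}+\frac32as^2 .$$
There are countably many choices. So there are a set $\Theta$ as in Lemma 6, a number $\varepsilon>0$ and an $n_0$ such that, on $\Theta$, $\bar M$ is bounded and $R_\pi(\theta,n)\le(\bar M(\theta)-\varepsilon)\log n$ for all $n\ge n_0$.

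Insert (7) into (4) and integrate over $\Theta$. Lemmas 4–6 and Fatou's lemma give $\liminf\int_\Theta R_\pi/\log n\ge\int_\Theta\bar M$, a contradiction. $\square$

## 4. Reserves and Reserve Based Policies

With random costs, blocks cannot be balanced in advance. A *reserve based policy* instead keeps an account $b_t$, with $b_0=1$, and has a floor and a ceiling. If $b_{t-1}$ is below the floor, then $t$ is a *saving period* and the cheapest population is sampled. In every period
$$b_t=\min\{b_{t-1}+\Delta_t,\ \text{ceiling}\},\qquad\Delta_t=c^0-c_t^{A_t}-y_t .$$
Here $y_t\ge0$ is an amount written off, equal to zero unless specified.

We will always have $|\Delta_t|\le2$, floor $\ge3$, and ceiling $\ge$ floor $+1$. Then $1\le b_t\le B_t+1$, so the policy is feasible. A saving period raises $b_t$ by at least $\delta$. Hence
$$\text{a run of saving periods has length at most floor}/\delta. \tag{8}$$

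In the other periods the policy gives the reserve a prescribed drift. We use two such drifts.

**a) Airy pacing.** The floor is $L_t=3+\log t$ and the ceiling is $t^{1/3}L_t^2$. Let $Y_t=b_{t-1}/\Gamma_t$.

**Lemma 7.** Suppose that there are events $G_t$, determined before period $t$, with $P(G_t^c)\le\exp(-t^{1/100})$ for large $t$. Suppose that, uniformly on $G_t$, every non-saving period satisfies
$$u_t=\frac{s^2}{\Gamma_t}\Big[q(Y_t)+o(1)\big(Y_t^{-1}+Y_t^{1/2}\big)\Big],\qquad s^2(\xi_t)=s^2+o(1). \tag{9}$$
Then the expected number of saving periods up to time $n$ is $o(n^{1/3})$, and
$$EB_n=\big(\tfrac23\omega\gamma+o(1)\big)n^{1/3},\qquad\sum_{t\le n}Eu_t^2\le\big(\omega s^4/\gamma^2+o(1)\big)n^{1/3}.$$

**b) Excursion pacing.** The horizon is known. Put
$$L=\log n,\qquad K=\lceil\log L\rceil,\qquad\tau_t=n-t+3K^2.$$
We take $n$ so large that $K\ge3$ and $1/K<\delta$. For smaller $n$ the cheapest population is always sampled. The floor is $K$ and the ceiling is $\tau_t/K$.

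A non-saving period is either *forced*, meaning that a prescribed population is sampled, or *paced*. In a paced period the policy has a planning vector $\tilde\theta$ and sets
$$\rho_t=\frac1K+\sup\big\{s^2(\xi):\xi\text{ optimal for LP}(\tilde\theta,c),\ |c-c^0|\le1/K\big\},$$
$$w_t=\frac{\rho_t}{b_{t-1}}-\frac{b_{t-1}}{\tau_{t-1}} . \tag{10}$$
Note that $\rho_t\le1$ and $|w_t|\le1/K$. The policy follows an optimal rule $\xi$ of LP$(\tilde\theta,c^0-w_t)$ and writes off its slack $y_t=c^0-w_t-c(\xi)$. On an event of conditional probability $p_t\le1/L$, which may depend on the offer, it may sample a prescribed population instead. We call this a *probe*.

Formula (10) is the drift of a Brownian excursion with variance $\rho_t$. Informally, the factor $3/2$ in (3) is the exponent in the probability $n^{-3/2}$ that a random walk stays positive and ends near zero.

**Lemma 8.** Suppose that the expected numbers of forced periods and of probes are $O(\sqrt L)$ and $O(L)$ respectively.

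(i) The expected number of saving periods and the expected total amount removed by the ceiling are $o(L)$.

(ii) If the expected number of paced periods with $\rho_t>\bar\rho$ is $o(L)$, then $E\sum_{\rm paced}w_t^2\le(3\bar\rho+o(1))L$.

## 5. Asymptotically Optimal Policies

Let $\hat\theta$ be the current vector of sample means, with zero for an unsampled population. The first policy takes only $c^0$ as input.

**AIRY POLICY $\pi^A$.** Use the floor and ceiling of Airy pacing. In a non-saving period $t$, sample a uniformly random population with probability $t^{-3/4}$. Otherwise proceed as follows.

**Step 1.** Let $\hat z(c)$ be the value of LP$(\hat\theta,c)$ under the empirical law of the past offers. Let $\hat\lambda$ be a multiplier at $c^0$, and $\hat s^2$ the empirical cost variance of the greedy rule for $(\hat\theta,\hat\lambda)$. Ties are broken towards the cheaper population. Put
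$$\hat a=L_t^2\big[2\hat z(c^0)-\hat z(c^0+1/L_t)-\hat z(c^0-1/L_t)\big],\qquad\hat\Gamma=\Big(\frac{3\hat a\hat s^4t}{2\hat\lambda}\Big)^{1/3},\qquad w=\frac{\hat s^2}{\hat\Gamma}\,q\Big(\frac{b_{t-1}}{\hat\Gamma}\Big).$$

**Step 2.** Let $\lambda_t$ be a multiplier of the empirical program at $c^0-w$. If any of these quantities is undefined, let $\lambda_t=\hat\lambda$. Sample the population that maximizes $\hat\theta_i+v^i_t-\lambda_tc^i_t$.

**Lemma 9.** Assume (D). At a binding point $\pi^A$ satisfies the hypotheses of Lemma 7, and
$$\sum_{t\le n}E\ell(\xi_t)\le\frac a2\sum_{t\le n}Eu_t^2+o(n^{1/3}).$$
At a slack point its regret is $O(n^{1/4})$.

**Theorem 3.** Assume (D). The policy $\pi^A$ is feasible and horizon-free. At every binding or slack point, and hence at almost every point,
$$\limsup_{n\to\infty}R_{\pi^A}(\theta,n)/n^{1/3}=\kappa .$$

**Proof.** At a slack point $\kappa=0$ and Lemma 9 applies. At a binding point, (4) and Lemmas 7 and 9 bound the upper limit by
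$$\frac{a\omega s^4}{2\gamma^2}+\frac23\omega\lambda\gamma=\frac13\kappa+\frac23\kappa.$$
Theorem 1 gives equality. $\square$

The second policy uses $n$, $F$ and the variances.

**EXCURSION POLICY $\pi^E$.** Use excursion pacing throughout, with $\tilde\theta=\hat\theta$ unless stated otherwise.

**Step 1.** Use forced periods until every population has at least $\sqrt L$ samples, and then paced periods until time $t_1=\lceil L^4\rceil$. At that time take an optimal rule $\hat\xi$ and a multiplier $\hat\lambda$ of LP$(\hat\theta,c^0)$, with reduced costs $\hat\phi_j(Z)$. Record
$$\hat J=\{i:x_i(\hat\xi)>0\},\qquad\theta_j^*=\hat\theta_j+\operatorname{ess\,inf}\hat\phi_j(Z).$$
If some $i\in\hat J$ has fewer than $L^3$ samples, raise an *alarm* and go to Step 3.

**Step 2.** Test the populations $j\notin\hat J$ one at a time. In each paced period, probe $j$ if $\hat\phi_j(Z_t)$ lies in the lowest fraction $1/L$ of its distribution. Randomize at an atom so that $p_t=1/L$. Let $\bar X_m$ be the mean outcome of the first $m$ probes of $j$. The test is passed at the first $m\le L^3$ for which
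$$\bar X_m+\sigma_j\sqrt{2L'/m}\le\theta_j^*,\qquad L'=L+3\log L .$$
If there is no such $m$, raise an alarm and go to Step 3.

**Step 3.** If there was no alarm, set $\tilde\theta_j=-L$ for $j\notin\hat J$ from now on. After an alarm, use forced periods until every population has at least $L^3$ samples. In both cases continue with paced periods and no probes.

Fix a regular point and a small $\varepsilon>0$. Call a period *good* if it is paced, $|\tilde\theta_i-\theta_i|\le\varepsilon$ on $J$, and $\tilde\theta_j\le\theta_j+\varepsilon$ off $J$. Let $h_t$ equal $\tilde\theta-\theta$ on $J$ and zero off $J$. We write $o_\varepsilon$ for a quantity whose upper limit in $n$ tends to zero with $\varepsilon$.

**Lemma 10.** Under $\pi^E$ the following hold.

(i) The hypotheses of Lemma 8 are satisfied, and the expected number of periods that are not good is $o(L)$.

(ii) The expected sum of the reduced costs $\phi_{A_t}(Z_t)$ of the probes is at most $\big(\sum_{j\notin J}2\sigma_j^2/\phi_j+o_\varepsilon\big)L$.

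(iii) For positive semidefinite $Q$, $\ E\sum_{\rm good}h_t^\top Qh_t\le\big(\sum_{i\in J}\sigma_i^2Q_{ii}/x_i+o_\varepsilon\big)L$.

**Theorem 4.** For any $F$, the policy $\pi^E$ is feasible, and at every regular point
$$\limsup_{n\to\infty}R_{\pi^E}(\theta,n)/\log n\le M(\theta).$$
Under (D) and for generic $c^0$, it is therefore f-UF and attains the bound of Theorem 2.

**Proof.** In a good period, Lemma 1(ii) shows that LP$(\tilde\theta,c)$ and LP$(\theta+h_t,c)$ have the same optimal rules for $|c-c^0|\le1/K$. By Lemma 1(i), $\rho_t\le s^2+o_\varepsilon$ and $\lambda y_t=0$, and the planned rule has loss at most
$$\tfrac12aw_t^2+\tfrac12h_t^\top Hh_t+o_\varepsilon\cdot(w_t^2+|h_t|^2).$$
By Lemmas 8(ii) and 10(iii), these losses yield the last two terms of (3). By Lemma 10(ii), the probes yield the first.

Each remaining period contributes $O(1)$ to the loss and to $\lambda y_t$, for an expected total of $o(L)$. Finally, $B_n$ equals $b_n-1$ plus the amounts written off or removed by the ceiling. Since $b_n\le3K$, we have $\lambda EB_n=o(L)$. Apply (4) and let $\varepsilon\to0$. $\square$

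## 6. Uniformly Distributed Offers

Let population $0$ be free and let $v\equiv0$. In each period one of $m$ other populations, chosen uniformly at random, is on sale at a price uniform on $[0,\frac12]$. The rest have independent prices uniform on $[\frac12,1]$. This law satisfies (D).

Suppose that $c^0<1/(4m)$ and that the gains $\mu_i=\theta_i-\theta_0$ are nonzero. Suppose also that $I=\{i:\mu_i>0\}$ is nonempty, and put $S=\sum_I\mu_i$ and $N^2=\sum_I\mu_i^2$. The optimal rule samples $i$ when its price is below $\mu_i/\lambda$. Direct integration gives
$$z=\theta_0+2N\sqrt{\frac{c^0}m},\qquad\lambda=\frac N{\sqrt{mc^0}},\qquad a=\frac\lambda{2c^0},\qquad s^2=\frac2{3m\lambda^3}\sum_I\mu_i^3-(c^0)^2 .$$
Every such point is binding, with $\kappa=\omega\lambda\big(3s^4/(4c^0)\big)^{1/3}$ and
$$M=\sum_{\mu_j<0}\frac{2\sigma_j^2}{|\mu_j|}+\sum_I\frac{\sigma_i^2}{2\mu_i}\Big(1-\frac{\mu_i^2}{N^2}\Big)+\sigma_0^2\,\frac{|I|-S^2/N^2}{m\lambda-2S}+\frac{3\lambda s^2}{4c^0}.$$

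The multisecretary problem is the case $k=2$, $\theta=0$, $c^1=v^1=0$, $c^2=1$, with $v^2$ uniform on $[0,1]$. For $c^0=\frac12$ we have $\lambda=\frac12$, $a=1$, $s^2=\frac14$ and $H=0$.

- If all $n/2$ positions are available at the start, the regret is at most $\frac18\log n+O(1)$ (Bray, 2025, Proposition 1; his benchmark differs from ours by $O(1)$).
- Under (1) with a known horizon, Lemma 5 and Theorem 4 show that the optimal regret is $(\frac38+o(1))\log n$.
- Under (1) without the horizon, it is $\kappa n^{1/3}$ with $\kappa=\frac\omega2(3/16)^{1/3}\approx0.669$.

**Remark 2.** We have not determined the exact constants for several constraints, nor the analogue of (3) when $F$ is unknown.

## Appendix: Proofs

### Proof of Lemma 1

The rules form a weak* compact subset of $L^\infty(F)^k$, on which $x$, $c$, $s^2$ and $\ell$ are continuous.

(i) The first two expansions follow by integrating (R1) along segments. If $\lambda>0$, nearby multipliers are positive, so $c(\xi)=c$. Thus $\lambda(c-c(\xi))=0$ in all cases, and
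$$\ell(\xi)=\psi(u)+z(\theta,c)-z(\theta+h,c)+h\cdot x(\xi).$$
Integrating (R1) again gives the expansion of $\ell$, since the terms linear in $u$ cancel. Any weak* limit of the rules $\xi$ is optimal for LP$(\theta,c^0)$ and so equals $\xi^*$. Hence $s^2(\xi)\to s^2$.

(ii) A multiplier $\lambda'$ of LP$(\theta+h,c^0-u)$ is close to $\lambda$. At $\lambda'$, the reduced costs of all $j\notin J$ are therefore almost surely positive, both before and after the replacement, and $g$ is unchanged. The claim follows from complementary slackness.

(iii) Let $\theta'=\theta+de_j$ with $d>0$. Suppose that $z(\theta',c^0)=z(\theta,c^0)$, and let $\lambda'$ be a multiplier for $\theta'$. Then
$$\lambda'c^0+Eg_{\theta,\lambda'}\le\lambda'c^0+Eg_{\theta',\lambda'}=z(\theta,c^0).$$
So $\lambda'$ is a multiplier for $\theta$ and equals $\lambda$, and $g_{\theta',\lambda}=g_{\theta,\lambda}$ almost surely. This means $d\le\phi_j$.

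(iv) By compactness it suffices to show that $\ell(\xi)=0$ implies $\xi=\xi^*$. At a binding point $\psi$ vanishes only at $0$, so $c(\xi)=c^0$ and $\xi$ is optimal. At a slack point $(1-\eta)\xi^*+\eta\xi$ is optimal for small $\eta>0$.

(v) Choose $u_0>0$ with $\psi(u)\ge a'u^2/2$ for $|u|\le u_0$. By convexity, $\psi(u)\ge a'u_0|u|/2$ for $|u|\ge u_0$. Take $w_0=u_0/2$ and recall that $|u|\le1$. $\square$

### Proof of Lemma 2

Since $z$ is convex–concave, the set-valued map $(\theta,c)\mapsto(x,-\lambda)$ is monotone on $\mathbb R^k\times(c_*,1)$. Mignot's theorem states that a maximal monotone map on a Euclidean space is single-valued and differentiable at almost every interior point of its domain (Mignot, 1976; Rockafellar and Wets, 1998, Theorem 12.65). Applied to a maximal extension, it gives (R1) almost everywhere. We consider only such points.

Fix $\theta$. By (D), the greedy rule for $(\theta,\lambda)$ is unique when $\lambda>0$. Let $\bar c(\lambda)$ be its mean cost. The greedy choices at $\lambda_1<\lambda_2$ can differ only if some ratio $(\theta_i-\theta_j+v^i-v^j)/(c^i-c^j)$ lies in $[\lambda_1,\lambda_2]$. By (D), these ratios have absolutely continuous laws on $(0,\infty)$. So $\bar c$ is locally absolutely continuous, and it maps its points of nondifferentiability to a null set.

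Let $c^0$ lie outside this set and have $\lambda>0$. The optimal rule is unique. Differentiating $\bar c(\lambda(c))=c$ gives $-a\,\bar c'(\lambda)=1$, so $a>0$. Also $s>0$ unless $c^0$ is an atom of some $c^i$.

Now let $\lambda=0$. For almost every $\theta$ the greedy rule for $(\theta,0)$ is unique, and it is then the only optimal rule. Its mean cost equals $c^0$ for at most one value of $c^0$.

Finally, fix $c^0$ and all coordinates except $\theta_j$. If $x_j=0$ at two values $\theta_j<\theta_j'$, then $z$ is the same at both. Lemma 1(iii) then gives $\phi_j\ge\theta_j'-\theta_j>0$ at the smaller value. So $x_j=\phi_j=0$ holds for at most one value of $\theta_j$. $\square$

### Proof of Lemma 3

Put $\tilde q(y)=q(y+\eta/4)$. Choose $y_0$ so that $\tilde q<0$ and $-\eta/4\le\tilde q'<0$ on $[y_0,\infty)$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,y_0]$ and to $0$ beyond $y_0+1$. Define $p$ by $p(0)=\tilde q(0)$ and $p'=\chi\tilde q'$.

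Then $p$, $p'$ and $p''$ are bounded. Beyond $y_0$ we have $\tilde q\le p<0$ and $p'\le\tilde q'+\eta/4$. By (6),
$$p'+p^2\le y-\omega+\eta/2\quad\text{on }[0,\infty).$$

Let $f(y)=as^2\int_0^yp$, $Y=B_{t-1}/\Gamma$ and $w=s^2p(Y)/\Gamma$. By Taylor's formula, the conditional mean of $f(B_t/\Gamma)-f(Y)$ is
$$awu_t+\frac{as^2}{2\Gamma^2}p'(Y)\big(s^2(\xi_t)+u_t^2\big)+O(\Gamma^{-3}).$$
For large $\Gamma$, (5) gives $awu_t\le(1+\eta/2)\ell(\xi_t)+aw^2/2$. By Lemma 1(iv), $|s^2(\xi_t)+u_t^2-s^2|\le\varepsilon+C_\varepsilon\ell(\xi_t)$. Take $\varepsilon$ small and then $\Gamma_*$ large. The conditional mean is then at most
$$(1+\eta)\ell(\xi_t)+\frac{as^4}{2\Gamma^2}(Y-\omega+\eta).$$
Take expectations. $\square$

### Proof of Lemma 4

Let $\Lambda=\sum_t\phi_{A_t}(Z_t)+\lambda B_n\ge0$. Define $\Lambda'$ in the same way from $\theta'=\theta+de_j$ and one of its multipliers $\lambda'$. Then $E_{\theta'}\Lambda'=R_\pi(\theta',n)$, and
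$$\Lambda'-\Lambda=S_n-dT_j(n),\qquad S_n=\sum_{t\le n}\big[g_{\theta',\lambda'}(Z_t)+\lambda'c^0-g_{\theta,\lambda}(Z_t)-\lambda c^0\big].$$
The terms of $S_n$ are i.i.d. and bounded. By Lemma 1(iii) their mean is positive, say $3\varepsilon$.

Let $\mathcal A=\{S_n\ge2\varepsilon n,\ dT_j(n)\le\varepsilon n\}$. On $\mathcal A$ we have $\Lambda'\ge\varepsilon n$, so $P_{\theta'}(\mathcal A)\le n^{-1+o(1)}$. Since $E_\theta T_j(n)\le R_\pi(\theta,n)/\phi_j=o(n)$, we have $P_\theta(\mathcal A)\to1$. The data processing inequality for relative entropy gives
$$\frac{d^2}{2\sigma_j^2}E_\theta T_j(n)\ge P_\theta(\mathcal A)\log\frac1{P_{\theta'}(\mathcal A)}-\log2 .\qquad\square$$

### Proof of Lemma 5

In this proof $L=\log n$, $b_t=B_t+L$ and $\tau_t=n-t+L^2$. Fix $0<a'<a$, $0<\rho<s^2$ and $0<r_0\le w_0$. Let
$$Q(b,\tau)=\max_{0\le p\le r_0}(pb-p^2\tau/2),\qquad U_t=Q(b_t,\tau_t)-\rho\log b_t .$$
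Consider a period that starts at $(b,\tau)$ and has increment $\Delta$, with $|\Delta|\le1$. Put $r=b/\tau$, $p=\min\{r,r_0\}$ and $w=\rho/b-p$. For large $n$ we have $|w|\le w_0$. We use the identity
$$\frac{(b+\Delta)^2}{2(\tau-1)}-\frac{b^2}{2\tau}=r\Delta+\frac{r^2}2+\frac{(\Delta+r)^2}{2(\tau-1)} . \tag{11}$$
Let $I=1\{r\le r_0/2\}$. Use (11) when $I=1$, and keep the same $p$ in the maximum when $I=0$. This gives
$$Q(b+\Delta,\tau-1)-Q(b,\tau)\ge p\Delta+\frac{p^2}2+I\,\frac{(\Delta+p)^2}{2\tau}.$$
Also $\log b-\log(b+\Delta)\ge-\Delta/b+\Delta^2/(2(b+1)^2)$.

If $s^2(\xi_t)\ge(\rho+s^2)/2$ and $n$ is large, the conditional mean of $U_t-U_{t-1}$ is therefore at least
$$-wu_t+\frac{p^2}2+\frac{\rho^2}{2b^2}+\frac{I\rho}{2\tau}=-wu_t+\frac{w^2}2+\frac{\rho p}b+\frac{I\rho}{2\tau}\ge-\frac{\psi^+(u_t)}{a'}+\frac{3I\rho}{2\tau}.$$
The last step uses (5). In the other periods the same bound holds with an error of at most $L^{-2}$. By Lemma 1(iv), their expected number is $O(L)$.

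By (4) and (5), $EB_n$ and $\sum_tEu_t^2$ are at most $CL$, with $C$ independent of $r_0$. Hence
$$EB_t\le EB_n+\sum_{l>t}E|u_l|\le CL+\sqrt{C(n-t)L}.$$
So $Eb_t/\tau_t=O(L^{-1/2})$, and $P(I=1)\to1$ uniformly in $t$. Moreover $E(U_n-U_0)\le r_0Eb_n\le(C+1)r_0L$, and $\sum_t1/\tau_t\sim L$. Summing over $t$ gives
$$\liminf\frac1L\sum_tE\psi^+(u_t)\ge a'\big(\tfrac32\rho-(C+1)r_0\big).$$
Let $r_0\to0$, then $\rho\to s^2$ and $a'\to a$. $\square$

### Proof of Lemma 6

Draw $\theta$ uniformly from $\Theta$. Independently draw $t\in\{1,\dots,n\}$ with probability proportional to $1/t$. Write $\mathbb E$ for the joint expectation. It suffices to bound $\mathbb E[tD_\theta(\xi_t)]$ from below. Note that $t/\log^2n\to\infty$ in probability.

Write $X^i_l=\theta_i+\epsilon^i_l$. For $i\in J$, let $m_i=\lceil\bar x_it\rceil$ and let $\zeta_i$ be the mean of $\epsilon^i_1,\dots,\epsilon^i_{m_i}$. Put $\zeta_j=0$ off $J$. Consider the map
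$$\theta\mapsto\theta+2\zeta,\qquad\epsilon^i_l\mapsto\epsilon^i_l-2\zeta_i\quad(i\in J,\ l\le m_i),$$
which fixes all other randomness. On the noise it is an orthogonal reflection, and it shifts $\theta$ by a function of the noise. It is thus an involution that preserves the product of Lebesgue measure and the noise law.

The map leaves unchanged the first $m_i$ outcomes of each $i\in J$ and all outcomes of the other populations. Hence it preserves the event
$$G=\{\theta\in\Theta,\ \theta+2\zeta\in\Theta,\ T_i(t-1)\le m_i\text{ for all }i\in J\},$$
and on $G$ it preserves $\xi_t$. Put $c=c^0-u(\xi_t)\ge c(\xi_t)$. Since $V_\theta$ is affine in $\theta$,
$$\mathbb E[tD_\theta(\xi_t)]\ge\tfrac12\mathbb E\big[1_G\,t\,(D_\theta+D_{\theta+2\zeta})(\xi_t)\big]\ge\tfrac12\mathbb E\big[1_G\,t\,\{z(\theta^+,c)-2z(\theta^++\zeta,c)+z(\theta^++2\zeta,c)\}\big]. \tag{12}$$

The probability of $G$ tends to one. For the condition on $\theta+2\zeta$, this is the continuity of translation in $L^1$. For the counts, fix $\theta$. By Lemma 1(iv), the expected number of periods $l$ with $x_i(\xi_l)>(x_i+\bar x_i)/2$ is $O(\log n)$. Moreover $T_i(t)-\sum_{l\le t}x_i(\xi_l)$ is a martingale with bounded increments.

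Next, $\sqrt t\,u(\xi_t)$ is bounded in probability. At a binding $\theta$, (5) gives $\mathbb E[tu_t^2\mid\theta]=O(1)$. At a slack $\theta$, Lemma 1(iv) shows that the expected number of periods with $u(\xi_l)\ne0$ is $O(\log n)$. So $u(\xi_t)=0$ with probability tending to one.

By Lemma 1(i) and (ii), the last integrand in (12) equals $t\zeta^\top H(\theta)\zeta+o_P(1)$. It is nonnegative by convexity. The vector $\sqrt t\zeta$ is independent of $\theta$, and its coordinates in $J$ converge in law to independent $N(0,\sigma_i^2/\bar x_i)$ variables. Fatou's lemma completes the proof. $\square$

### Proof of Lemma 7

*Moment bounds.* Let $W(y)=y^{-1/2}+e^y$. Consider a non-saving period on $G_t$, with $Y_t=y$. The floor and ceiling imply $u_t=o(1)$ and $|\Delta_t|/\Gamma_t=o(\min\{y,1\})$. By (9), $\Gamma_t^2$ times the conditional mean of $W(y+\Delta_t/\Gamma_t)-W(y)$ is at most
$$s^2W'(y)q(y)+\big(\tfrac12s^2+o(1)\big)W''(y)+o(1)|W'(y)|(y^{-1}+y^{1/2}).$$
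Near $0$ the leading term is $s^2(-\frac12+\frac38)y^{-5/2}$. Near infinity it is $-s^2\sqrt y\,e^y$. For large $t$ the expression is therefore at most $C-(y^{-5/2}+e^y)/C$.

The same bound holds in a saving period. There $y^{-1/2}$ falls by at least $\Gamma_t^{1/2}b_{t-1}^{-3/2}/C\ge\Gamma_t^{-2}y^{-5/2}/C$, while $e^y$ rises only by $O(1/\Gamma_t)$.

For large $t$ the ceiling can only lower $W$. Replacing $\Gamma_t$ by $\Gamma_{t+1}$ multiplies $W$ by at most $1+1/t$, and $1/t=o(\Gamma_t^{-2})$. Since $W(Y_t)\le\exp(CL_t^2)$ always, the event $G_t^c$ contributes $o(\Gamma_t^{-2})$. Hence for large $t$
$$EW(Y_{t+1})-EW(Y_t)\le\Gamma_t^{-2}\big(C-E[Y_t^{-5/2}+e^{Y_t}]/C\big).$$
It follows that
$$\sup_tEW(Y_t)<\infty,\qquad\sum_{t\le n}\Gamma_t^{-2}EY_t^{-5/2}=O(n^{1/3}). \tag{13}$$

In a saving period $\Gamma_t^{-2}Y_t^{-5/2}\ge\Gamma_t^{1/2}L_t^{-5/2}\to\infty$. So the expected number of saving periods is $o(n^{1/3})$. The ceiling acts in period $t$ with probability at most $C\exp(-L_t^2/C)$, which is summable. Thus $EB_n=Eb_n+O(1)$.

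*Limit law.* Consider the diffusion on $(0,\infty)$ with drift $s^2q$ and variance $s^2$, and let $P_T$ be its semigroup. Its scale density $\mathrm{Ai}(y-\omega)^{-2}$ is not integrable at either end, and its speed density is integrable. So it does not explode, and it is ergodic with invariant law $\nu(dy)\propto\mathrm{Ai}(y-\omega)^2dy$. By stochastic monotonicity, $\mu P_T\Rightarrow\nu$ as $T\to\infty$, uniformly over any tight family of initial laws $\mu$.

We use Theorem 7.4.1 of Ethier and Kurtz (1986). It gives weak convergence to the solution of a well-posed diffusion martingale problem with continuous coefficients under the following conditions: the initial laws converge and, up to the exit from each compact set, the jumps vanish and the accumulated conditional means and variances approach those of the diffusion.

Fix $T$. Start at period $n-\lfloor T\Gamma_n^2\rfloor$ and speed up time by $\Gamma_n^2$. By (13), the initial laws are tight in $(0,\infty)$, uniformly in $T$. On bounded intervals of the new time, $\Gamma_t/\Gamma_n\to1$, and all $G_t$ hold with probability tending to one. On compact sets the floor and ceiling do not act, so (9) gives the conditions above for $\log Y$.

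Every limit law of $Y_n$ therefore has the form $\mu P_T$, with $\mu$ in a fixed tight family. Letting $T\to\infty$ gives $Y_n\Rightarrow\nu$.

*Evaluation.* Write $A(y)=\mathrm{Ai}(y-\omega)$. Integration by parts gives $\int q^2d\nu=\omega-\int y\,d\nu$. Integrating the derivative of $y[A'^2-(y-\omega)A^2]$ gives $\int q^2d\nu+\omega=2\int y\,d\nu$. Hence
$$\int y\,d\nu=\tfrac23\omega,\qquad\int q^2d\nu=\tfrac13\omega .$$
By (13), $Y_n$ is uniformly integrable, which gives the formula for $EB_n$.

We have $q(y)^2\le C(y^{-2}+y)$. By (13), the values $Y_t<\eta$ contribute at most $C\sqrt\eta\,n^{1/3}$ to $\sum_t\Gamma_t^{-2}E[Y_t^{-2}+Y_t]$. On the remaining values we use weak convergence and uniform integrability. Since $\sum_{t\le n}\Gamma_t^{-2}\sim3n^{1/3}/\gamma^2$, (9) gives the bound on $\sum_tEu_t^2$. $\square$

### Proof of Lemma 8

Write $b,\tau$ for the values at the start of a period, and $r=b/\tau\le1/K$. In a paced period, for large $n$, the conditional moments of $\Delta$ satisfy
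$$E\Delta=\rho/b-r+e\ \text{ with }|e|\le p,\qquad E\Delta^2\le s^2(\xi)+K^{-2}+4/L\le\rho .$$
Also $E\sum_tp_t=O(L)$ and $p_t\le1/L$. We compute the increments of four functions, in each case before the ceiling is applied.

*The function $b^3/\tau^2$.* Its increment is $2r^3+3r^2\Delta+O(r/\tau)$. By Young's inequality, the mean increment in a paced period is at most
$$-r^3+3r^2p+Cr/\tau\le-r^3/2+C\tau^{-3/2}+Cp^3.$$
The increment is $O(K^2/\tau^2)$ in a saving period and $O(1)$ in a forced one. The ceiling only lowers the function. Hence $E\sum_{\rm paced}r^3=O(\sqrt L)$.

The ceiling acts only in non-saving periods with $r\ge1/(2K)$, and it removes at most $3$ each time. The expected number of such periods is therefore $O(K^3\sqrt L)=o(L)$.

*The function $b^{-1/2}$.* Since $\rho\ge1/K$, its mean increment in a paced period is at most
$$-\tfrac12b^{-3/2}E\Delta+\tfrac38\rho(b-2)^{-5/2}\le-\frac{b^{-5/2}}{10K}+\frac{b^{-1/2}}{2\tau}+\frac{b^{-3/2}p}2\le CK^2\big(\tau^{-5/4}+p^{5/2}\big).$$
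These bounds have expected sum $O(K^2)$. Each forced period and each action of the ceiling adds $O(1)$. Each saving period lowers the function by at least $K^{-3/2}/C$. So the expected number of saving periods is $O(K^{9/2}\sqrt L)=o(L)$. This proves (i).

For the last two functions, each period that is not paced and each action of the ceiling contributes $O(1)$, for an expected total of $o(L)$.

*The function $\log b$.* Its mean increment in a paced period is at least
$$\frac{E\Delta}b-\frac\rho{2(b-2)^2}\ge\big(\tfrac12-o(1)\big)\frac\rho{b^2}-\frac1\tau-\frac pK .$$
Since $b_n\le3K$ and $\sum1/\tau\le L$, we get $E\sum_{\rm paced}\rho/b^2\le(2+o(1))L$.

*The function $b^2/(2\tau)$.* By (11), its mean increment in a paced period is at most $-r^2/2+(3\rho+o(1))/(2\tau)+p/K$. Hence
$$E\sum_{\rm paced}r^2\le3E\sum_{\rm paced}\rho/\tau+o(L).$$

Finally $w^2=\rho^2/b^2-2\rho/\tau+r^2$. Therefore
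$$E\sum_{\rm paced}w^2\le E\sum_{\rm paced}\Big(\frac{\rho^2}{b^2}+\frac\rho\tau\Big)+o(L)\le(2\bar\rho+\bar\rho+o(1))L.\qquad\square$$

### Proof of Lemma 9

For $|\theta'-\theta|\le1$ and $|c-c^0|\le\delta/2$, all true and empirical multipliers are bounded by some $\bar\lambda$. This is because the cheapest population costs at most $c_*$. Let $G_t$ be the event that both of the following hold.

- $|\hat\theta-\theta|\le t^{-1/10}$.
- For all such $\theta'$ and all $\lambda'\in[0,\bar\lambda]$, the empirical means of $g_{\theta',\lambda'}$, of the greedy cost and of its square are within $t^{-2/5}$ of their expectations. This is required with ties broken towards the cheaper population and with ties broken towards the dearer one.

The level sets of these bounded functions are Boolean combinations of a bounded number of half-spaces. By the Vapnik–Chervonenkis inequality, the second condition fails with probability at most $Ct^C\exp(-t^{1/5}/C)$.

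By (8), at least $t/(CL_t)$ of the periods in $[t/2,t)$ are non-saving. For large $t$, the random sampling thus gives every population $t^{0.22}$ samples, except with probability $\exp(-t^{0.22})$. Gaussian tails now give $P(G_t^c)\le\exp(-t^{1/100})$.

*Binding point.* All limits below are uniform on $G_t$. By duality, $|\hat z(c)-z(\theta,c)|\le2t^{-1/10}$ near $c^0$. Hence $\hat a\to a$. By concavity, empirical multipliers at budgets tending to $c^0$ tend to $\lambda$.

A greedy rule for $(\theta',\lambda')$ has loss at most $2|\theta'-\theta|+2|\lambda'-\lambda|$. Lemma 1(iv) therefore gives $\hat s^2\to s^2$, and so $\hat\Gamma/\Gamma_t\to1$. Since $|q(y)|+|yq'(y)|\le C(y^{-1}+y^{1/2})$, the number $w$ has the form required of $u_t$ in (9). The floor and ceiling give $w\to0$. Thus $\lambda_t\to\lambda>0$ and $s^2(\xi_t)\to s^2$.

Because $\lambda_t$ is a positive empirical multiplier, $c^0-w$ lies between the empirical greedy costs under the two ways of breaking ties. By (D), these have the same expectation. Hence $u_t=w+O(t^{-2/5})=w+o(1/\Gamma_t)$, which proves (9).

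The greedy rule $\xi$ of Step 2 is optimal for LP$(\hat\theta,c(\xi))$. Let $h$ be the restriction of $\hat\theta-\theta$ to $J$. By Lemma 1(i) and (ii), in a non-saving period on $G_t$,
$$\ell(\xi_t)\le\big(\tfrac a2+o(1)\big)u_t^2+C|h|^2+Ct^{-3/4}.$$
For large $t$, such a period samples each $i\in J$ with probability at least $x_i/2$. So $T_i(t-1)\ge t/(CL_t)$ with probability $1-O(t^{-2})$. Doob's inequality for the reverse martingale of sample means gives $E[|h|^2;G_t]\le CL_t/t$. Summing over $t$, and using Lemma 7 for the saving periods, proves the loss bound.

*Slack point.* On $G_t$ with $t$ large, the empirical greedy costs for $(\hat\theta,0)$ are below $c^0$, by Lemma 1(iv). So $\lambda_t=\hat\lambda=0$, and the reserve has drift at least $1/C$. For a small $\eta>0$,
$$Ee^{-\eta b_t}\le(1-\eta^2)Ee^{-\eta b_{t-1}}+e^{-\eta t^{1/3}}+P(G_t^c).$$
The probabilities of saving periods are therefore summable. The greedy rule is optimal for LP$(\hat\theta,c^0)$, so $\ell(\xi_t)\le C|h|^2+Ct^{-3/4}$, with $E[|h|^2;G_t]\le CL_t/t$ as above. Since $\lambda=0$, the regret is $O(n^{1/4})$. $\square$

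### Proof of Lemma 10

Let $\mathcal E(m)$ be the event that all sample means based on at least $m$ outcomes are within $\varepsilon$ of the true means. Then $P(\mathcal E(m)^c)\le C_\varepsilon e^{-m/C_\varepsilon}$. The constants in $O(\varepsilon)$ below do not depend on $\varepsilon$.

*Alarms and probes.* On $\mathcal E(\sqrt L)$, each paced period of Step 1 samples $i\in J$ with probability at least $x_i/2$. By (8), there are at least $L^4/(CK)$ such periods.

Call the history at $t_1$ *accurate* if all sample means are then within $\varepsilon$ and each $i\in J$ has at least $L^3$ samples. By Azuma's inequality, it is accurate except with probability $C_\varepsilon e^{-\sqrt L/C_\varepsilon}$. For an accurate history, (R1) and Lemma 1(ii) give
$$\hat J=J,\qquad\sup_Z|\hat\phi_j(Z)-\phi_j(Z)|=O(\varepsilon),\qquad\theta_j^*=\theta_j+\phi_j+O(\varepsilon).$$

Given the history, the outcomes of the probes of $j$ are i.i.d. $N(\theta_j,\sigma_j^2)$. For $m\ge2\sigma_j^2L'/(\phi_j-O(\varepsilon))^2$, the test is thus still unpassed after $m$ probes with probability at most $\exp(-m\varepsilon^2/(2\sigma_j^2))$. So the expected number of probes of $j$ is at most $(2\sigma_j^2/\phi_j^2+o_\varepsilon)L$.

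The $1/L$-quantile of $\phi_j(Z)$ tends to $\phi_j$. Each such probe therefore has reduced cost at most $\phi_j+o_\varepsilon$. Inaccurate histories lead to at most $kL^3$ probes and contribute $o(1)$ in expectation. This proves (ii).

It also shows that an alarm has probability at most $C_\varepsilon e^{-\sqrt L/C_\varepsilon}$. The expected number of forced periods is thus $O(\sqrt L)$, and Lemma 8 applies.

*Periods that are not good.* On $\mathcal E(\sqrt L)$, all paced periods of Steps 1 and 2 are good. These steps contain at most $kL^3$ probes, each preceded by a geometric number of paced periods with mean at most $L$. By (8), their duration has second moment $O(K^2L^8)$. By the Cauchy–Schwarz inequality, they contain $o(1)$ paced periods that are not good, in expectation.

For Step 3, consider the event that $\mathcal E(L^3)$ holds and no $j$ with $\theta_j>\theta_j^*$ passes its test. It fails with probability at most $P(\mathcal E(L^3)^c)+kL^3e^{-L'}=O(1/n)$. We claim that on this event all paced periods of Step 3 are good.

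After an alarm this is immediate. Without an alarm, let $\theta'$ agree on $\hat J$ with the estimate at time $t_1$, and off $\hat J$ with $\theta$. Then $\theta'$ is within $\varepsilon$ of $\theta$ in every coordinate. The rule $\hat\xi$ samples only from $\hat J$, and $\theta_j\le\theta_j^*$ off $\hat J$. Hence $(\hat\xi,\hat\lambda)$ remains an optimal pair for LP$(\theta',c^0)$. By (R1), $x_i(\hat\xi)>0$ for all $i\in J$. So $J\subseteq\hat J$, which proves the claim. Together with Lemma 8(i), this proves (i).

*Estimation errors.* Let $N$ be the number of periods that are not good. A good period samples $i$ with probability $x_i+O(\varepsilon)$. Call $t$ *typical* if $|T_i(t-1)-x_it|\le C\varepsilon t$ for all $i\in J$, with a suitable $C$ independent of $\varepsilon$. By Azuma's inequality, the expected number of atypical periods is at most
$$\sum_tP(N>\varepsilon t)+C_\varepsilon\le EN/\varepsilon+C_\varepsilon=o(L).$$
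Since $h_t$ is bounded in good periods, atypical periods contribute $o(L)$.

For $i\in J$, let $\zeta_{t,i}$ be the error of the mean of the first $\lceil x_it\rceil$ outcomes of $i$, and put $\zeta_{t,j}=0$ off $J$. The coordinates are independent, so
$$E\zeta_t^\top Q\zeta_t\le\frac1t\sum_{i\in J}\frac{\sigma_i^2Q_{ii}}{x_i}.$$
Doob's inequality over the sample sizes within $C\varepsilon t$ of $x_it$ gives
$$E\big[|h_t-\zeta_t|^2;\ t\text{ good and typical}\big]=O(\varepsilon/t+t^{-2}).$$
The Cauchy–Schwarz inequality and summation over $t\le n$ give (iii). $\square$
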